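# One Classifier per Threshold: The Exact Learning Rate for Uniform Inference on Distributional Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression adjustment for distributional treatment effects is carried out by training a separate classifier at each outcome threshold. Existing guarantees for inference on the whole curve restrict the complexity of the fitted family, which is unknown for an off-the-shelf learner. We determine how accurate the classifier must be when nothing else about it is known. For a continuous outcome, an $L^2$ error of $o(1/\sqrt{\log n})$ guarantees the functional central limit theorem and a valid multiplier bootstrap band, and no weaker rate guarantees either. For a general outcome, the exact condition for the limit theorem replaces $n$ by the expected number of distinct label vectors. The converse holds at every data generating process with atomless covariates. At slower rates, all pointwise intervals remain valid and efficient while the coverage of the uniform band can tend to zero. The same boundary appears for an ordinary learner. A histogram with one bin per $\kappa_n$ positive labels is efficient at each threshold however slowly $\kappa_n$ diverges, but its quantile estimator is efficient only if $\kappa_n/\log n\to\infty$.

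## 1. Introduction

Randomization makes covariate adjustment forgiving. When the target is an average treatment effect, any consistent regression method yields an efficient estimator after cross-fitting, however slowly it converges (Wager et al., 2016).

Byambadalai, Oka and Yasui (2024), henceforth BOY, carry this approach over to outcome distributions. For each threshold $y$, their algorithm passes the labels $1\{Y_i\le y\}$ to a supervised learner and uses its predictions to adjust the empirical distribution function. They obtain uniform confidence bands and quantile effects under two conditions on the learner: an error of $o(n^{-1/4})$, and an entropy bound for a class containing its output. The second condition is hard to check. Nothing in the algorithm links the fits at neighbouring thresholds, and a learner may change its tuning, its variables or its splits when a few labels change.

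This paper asks what accuracy alone can guarantee. *How accurate must a black-box classifier be for the threshold-by-threshold algorithm to support inference on the whole distribution?*

There are four results. Write $\tau_n$ for the learner's error and $d_n$ for the expected number of distinct label vectors.

First, $\tau_n^2\log d_n\to0$ is sufficient for every consistent learner, with no entropy condition. The reason is that the learner sees the labels but not the threshold, so a continuum of thresholds yields at most $n+1$ fits.

Second, no weaker rate condition suffices. This holds separately at each data generating process with atomless covariates, and for each set of thresholds.

Third, for continuous outcomes the same condition is exact for the coverage of the bootstrap band. Beyond it, a correlation between folds that is negligible at every single threshold can determine the supremum. The bootstrap does not reproduce this correlation, and coverage can tend to zero.

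Fourth, a one-dimensional histogram with an events-per-bin rule attains the boundary. With too few events per bin, it achieves the full variance reduction at every threshold, yet neither the distribution function in supremum norm nor the quantile effect is estimated at rate $\sqrt n$. The unadjusted estimator achieves that rate for both.

Section 2 discusses earlier work. Sections 3 and 4 give the setting and the estimator. Section 5 states the general results, Section 6 treats the histogram, and Section 7 concludes. All proofs are in the Appendix.

## 2. Related Work

**Regression Adjustment.** The estimator is an augmented inverse probability weighted estimator (Robins, Rotnitzky and Zhao, 1994). That consistency suffices for a single outcome in an experiment is known (Wager et al., 2016). Theorem 5.1(a) records this fact for comparison.

**Distributional Treatment Effects.** Uniform inference with a continuum of learned nuisance functions goes back to Belloni et al. (2017), whose framework BOY use. Jiang et al. (2023, Assumption 3) and Byambadalai et al. (2025, Assumption 5.1) take uniform negligibility of the learning error as a high-level assumption, which Jiang et al. verify for particular regressions.

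The closest positive results condition on the training folds and bound the entropy of the fitted family (Wang, 2026, Assumption 4.9; Hirata et al., 2026). Hirata et al. stress that cross-fitting alone does not supply such a bound. Our sufficiency proof uses the same conditioning. It adds a count of label vectors, the growth-function idea of Vapnik and Chervonenkis (1971), which makes the bound automatic for this algorithm. That step is short. The main work lies in the converses, for which we know of no precedent. Kallus, Mao and Uehara (2024) take another route for a single quantile and fit the learner only at a pilot estimate.

**Semiparametric Estimation.** Escanciano and Gazzei (2026) show that an $o(n^{-1/4})$ rate does not give stochastic equicontinuity over an unrestricted nuisance class, and they use cross-fitting to control the resulting term. The failures below occur after cross-fitting. Dependence between folds is known to distort inference in degenerate scalar problems (Fava, 2026; He and Yan, 2026). Here every scalar problem is regular, and the dependence matters only through the supremum.

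## 3. Setup and Parameters

### 3.1 Setup and Notation

The data $Z_i=(X_i,W_i,Y_i)$, $i\le n$, are i.i.d., with covariates $X\in\mathbb R^{d_x}$, treatment $W\in\{1,\dots,K\}$ and real outcome $Y=Y(W)$.

**Assumption 3.1.** $W$ is independent of $(X,Y(1),\dots,Y(K))$, and $\pi_w=P(W=w)\in(0,1)$ for each $w$.

We maintain this assumption throughout. Most statements concern one arm $w$, which we drop from the notation. Thus $\pi=\pi_w$, $\hat\pi$ is the sample share of the arm, and
$$F(y)=P(Y(w)\le y),\qquad \gamma_y(x)=P(Y(w)\le y\mid X=x).$$
We take $\gamma_y(x)$ nondecreasing in $y$. For a function $g$ of $x$, held fixed even if it was estimated, put $Pg=Eg(X)$ and $\|g\|=(Pg^2)^{1/2}$. We abbreviate "with probability tending to one" to *whp*.

### 3.2 Parameters of interest

Fix a nonempty closed set $\mathcal Y\subseteq\mathbb R$ of thresholds. We consider $F$ on $\mathcal Y$, the distributional treatment effect (DTE) $F_{Y(w)}-F_{Y(w')}$, and the quantile treatment effect (QTE). The QTE is the difference between two arms in the quantile $\inf\{y:F(y)\ge u\}$. Each parameter is estimated by plugging in the estimated distribution functions.

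## 4. Regression-Adjusted Estimator

**Estimation procedure.** A *learner* $\mathcal S$ is a measurable rule that turns a list of covariates with binary labels into a $[0,1]$-valued function of $x$. It may depend on $n$ and on the arm. It may be randomized, provided it is run only once for each distinct label vector. In that case we condition on its seeds.

Fix $L\ge2$ and split the sample, independently of the data, into folds $I_1,\dots,I_L$ with $|I_\ell|/n\to1/L$. Let $\ell(i)$ be the fold of unit $i$, and let $T_\ell=\{i\notin I_\ell:W_i=w\}$. Algorithm 1 of BOY computes
$$\hat\gamma^\ell_y=\mathcal S\big((X_i,1\{Y_i\le y\})_{i\in T_\ell}\big)$$
and
$$\hat F(y)=\frac1n\sum_{i=1}^n\Big[\frac{1\{W_i=w\}}{\hat\pi}\big(1\{Y_i\le y\}-\hat\gamma_y^{\ell(i)}(X_i)\big)+\hat\gamma_y^{\ell(i)}(X_i)\Big].\tag{1}$$

The oracle estimator $\tilde F$ uses $\gamma_y$ in place of $\hat\gamma^\ell_y$. It has the efficient influence function
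$$\psi_y(Z)=\frac{1\{W=w\}}{\pi}\big(1\{Y\le y\}-\gamma_y(X)\big)+\gamma_y(X)-F(y).$$
The cost of learning is the process
$$R_n(y)=\sqrt n\,\big(\hat F(y)-\tilde F(y)\big).$$

**Accuracy.** A *rate* is a sequence $\tau_n\to0$ with $n^{-1/4}\le\tau_n\le1$. The learner *has accuracy $\tau_n$* if
$$\max_\ell\sup_{y\in\mathcal Y}\|\hat\gamma^\ell_y-\gamma_y\|=O_P(\tau_n).$$
This is an upper bound, so learners faster than $n^{-1/4}$ are included.

**Number of label vectors.** Define
$$d_n=E\,\#\big\{(1\{Y_i(w)\le y\})_{i\le n}:y\in\mathcal Y\big\}\in[1,n+1].$$
We call a learner *adequate* if it has accuracy $\tau_n$ for some rate with $\tau_n^2\log d_n\to0$.

**Confidence bands.** Let $\hat\psi_{y,i}$ be the $i$th summand of (1) minus $\hat F(y)$. Let $\xi_i$ be i.i.d. sub-exponential multipliers with mean zero and variance one, independent of the data. The bootstrap process for $F$ is $n^{-1/2}\sum_i\xi_i\hat\psi_{y,i}$. For the DTE it is the difference of two such processes.

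Let $\theta$ denote $F$ or the DTE, let $\hat Z_n^*$ be its bootstrap process, and let $\sigma^2(y)$ be the variance of its efficient influence function. Algorithm 2 of BOY, with exact bootstrap quantiles, reports
$$\hat\theta(y)\pm\hat t\,\hat\sigma(y)/\sqrt n,\qquad y\in\mathcal Y.\tag{2}$$
Here $\hat\sigma(y)$ is the interquartile range of $\hat Z^*_n(y)$ divided by that of the standard normal law. The critical value $\hat t$ is the $(1-\alpha)$-quantile of $\sup_y|\hat Z_n^*(y)|/\hat\sigma(y)$. Pointwise intervals use the normal critical value instead. Whenever intervals or bands are discussed, we assume $\inf_{\mathcal Y}\sigma>0$.

## 5. Asymptotic Distribution

**Theorem 5.1 (Sufficiency).** *Suppose that in each arm the learner has accuracy $\tau_n$, for a rate that may depend on the arm.*

*(a) For each $y$, $R_n(y)=o_P(1)$, and the pointwise intervals have limiting coverage $1-\alpha$.*

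*(b) $\sup_{y\in\mathcal Y}|R_n(y)|=O_P\big(\tau_n\sqrt{\log(d_n/\tau_n)}\big)$.*

*(c) If the learners are adequate, the processes $\sqrt n(\hat F-F)$ of the $K$ arms converge jointly in $\ell^\infty(\mathcal Y)^K$ to the oracle Gaussian limit. The bootstrap processes converge to the same limit conditionally in probability, and the band (2) has limiting coverage $1-\alpha$.*

Hadamard differentiable functionals follow by the delta method, as in BOY. The proof of (b) uses only $\pi$, $d_n$ and the accuracy, so (b) also holds when the covariate dimension grows with $n$.

**Necessity.** The converses start from any good learner and move its predictions by at most $\tau_n$. Let $\mathcal S^0$ be an adequate learner that has accuracy $\tau_n$. One exists at every data generating process (Lemma B.1). A *$\tau_n$-perturbation* of $\mathcal S^0$ is a learner whose prediction differs from that of $\mathcal S^0$ by at most $\tau_n$, for every training set and every $x$. It also has accuracy $\tau_n$, so Theorem 5.1(a) applies to it. The modifications we construct use no randomness and ignore the order of the training data.

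**Theorem 5.2 (Necessity).** *Suppose the law of $X$ has no atoms and $d_n\to\infty$. There are a constant $c>0$ and a $\tau_n$-perturbation of $\mathcal S^0$ for which*
$$\sup_{y\in\mathcal Y}|R_n(y)|\ \ge\ c\,\tau_n\sqrt{\log d_n}-o_P(1).$$

**Corollary 5.3 (The exact rate).** *Fix any data generating process with atomless $X$, any $\mathcal Y$ and any rate $\tau_n$. The following are equivalent.*

1. *$\tau_n^2\log d_n\to0$.*
2. *Every learner with accuracy $\tau_n$ satisfies $\sup_{\mathcal Y}|R_n|=o_P(1)$.*
3. *For every learner with accuracy $\tau_n$, $\sqrt n(\hat F-F)$ converges weakly to a tight limit in $\ell^\infty(\mathcal Y)$.*

The requirement therefore depends on how discrete the outcome is.

| Setting | Order of $d_n$ | Exact requirement on $\tau_n$ |
|---|---|---|
| Finite $\mathcal Y$, or finitely many outcome values | $1$ | $o(1)$ |
| Geometric counts, $\mathcal Y=\mathbb R$ | $\log n$ | $o(1/\sqrt{\log\log n})$ |
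| Outcome with a continuous part, $\mathcal Y=\mathbb R$ | $n$ | $o(1/\sqrt{\log n})$ |

**Coverage.** Failure of weak convergence need not invalidate a bootstrap band. For maxima of sums of independent vectors, the multiplier bootstrap works without any limit process (Chernozhukov, Chetverikov and Kato, 2017). One might therefore expect the band (2) to widen and absorb $R_n$. The next theorem shows that it need not widen enough.

**Theorem 5.4 (Failure of the uniform band).** *Let $X$ be atomless and let $\mathcal Y$ be a nondegenerate compact interval. Suppose the outcome distribution functions are continuous and $F$ is strictly increasing on $\mathcal Y$. For the DTE, let the other arm use any adequate learner.*

*If $\tau_n^2\log n$ has a limit in $(0,\infty]$, then some $\tau_n$-perturbation of $\mathcal S^0$ gives*
$$\limsup_{n\to\infty}P\big(\text{the band (2) covers }\theta\text{ on }\mathcal Y\big)<1-\alpha .$$
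*If $\tau_n^2\log n\to\infty$, the coverage tends to zero.*

In the construction, the learning errors of different folds are positively correlated. The variance of their sum is about $2-\pi$ times the variance that the bootstrap assigns to it. At one threshold both variances are $O(\tau_n^2)$ and do not matter. The supremum multiplies both standard deviations by a factor of order $\sqrt{\log n}$, and the discrepancy then determines coverage.

## 6. Example: A Histogram Learner

The learners in Theorems 5.2 and 5.4 are built for the purpose. This section shows that an ordinary learner meets the same boundary.

A common rule ties the size of a classifier to the number of positive labels (Peduzzi et al., 1996). Given $N$ positive labels, divide $[0,1]$ into
$$k=\max\{1,\lceil N/\kappa_n\rceil\}$$
equal bins. Predict the average label in each bin, and zero in empty bins. Take $\mathcal Y=\mathbb R$.

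**Assumption 6.1.** $X$ is uniform on $[0,1]$, and $\gamma_y(x)$ is Lipschitz in $x$ uniformly in $y$. The point $q$ satisfies $F(q)=u\in(0,1)$. For $y$ near $q$, $F$ has a continuous positive density $f$, and $\gamma_y(x)$ is bounded away from $0$ and $1$.

For example, $Y(w)=X+\varepsilon$ with independent normal noise satisfies this at every $u$. Put
$$\hat q=\inf\{y:\hat F(y)\ge u\},\qquad \zeta_n=\sqrt n\,(\tilde F(q)-u),\qquad b_n=\sqrt{(\log n)/\kappa_n}.$$

**Theorem 6.2.** *Let Assumption 6.1 hold, with $\kappa_n\to\infty$ and $\kappa_n\le\sqrt n$.*

*(a) The histogram has accuracy $(\kappa_n^{-1}+n^{-1/8})^{1/2}$. In particular, $R_n(y)=o_P(1)$ for every $y$.*

*(b) If $\kappa_n/\log n\to\infty$, then $\sup_y|R_n(y)|=o_P(1)$ and $\sqrt n(\hat q-q)=-\zeta_n/f(q)+o_P(1)$.*

*(c) If $\kappa_n=O(\log n)$, there is $c>0$ such that, whp,*
$$\sup_yR_n(y)\ge c\,b_n\qquad\text{and}\qquad\sqrt n(\hat q-q)\le-\zeta_n/f(q)-c\,b_n .$$

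When $\kappa_n$ is of order $\log n$, the quantile estimator is shifted downwards by a nonvanishing multiple of its standard error. When $\kappa_n=o(\log n)$, the shift dominates the standard error. The cause is that the bins move as $y$ increases. The curve $\hat F$ then gets many chances to cross the level $u$ early.

The shifts of two arms need not cancel.

**Corollary 6.3.** *In the setting of Theorem 6.2, let $\kappa_n=o(\log n)$ and use the histogram in arms $w$ and $w'$. Suppose $\pi_w=\pi_{w'}$ and $Y(w')=sY(w)$ for some positive $s\ne1$. Then the estimated QTE at level $u$ is not $\sqrt n$-consistent.*

## 7. Conclusion

When one classifier is trained per threshold, uniform inference needs much less accuracy than $n^{-1/4}$ and no complexity assumption. It needs strictly more than pointwise inference whenever $d_n\to\infty$, and the exact requirement is $\tau_n^2\log d_n\to0$.

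The results have three limitations. First, they are asymptotic with a fixed number of folds, and they do not measure the effect for boosted trees at a given sample size. Second, undercoverage is proved only for a constructed learner. For the histogram we prove the loss of efficiency and of the $\sqrt n$ rate. Third, the converses concern the algorithm as it stands. If the fitted curves are made monotone in $y$, they form a VC class and consistency suffices by standard arguments. The converses show that such a step affects first-order behaviour. They do not contradict the theorems of BOY, whose assumptions exclude these learners.

# Appendix

Appendix A collects notation and tools. Appendices B and C prove the results of Sections 5 and 6.

## A. Notation and Key Tools

The letters $c,C$ denote positive constants that do not depend on $n$, and $\mathbb G_n$ is the empirical process. The *design* $\mathcal D$ consists of the assignments, folds and seeds. Given $\mathcal D$, the units are independent, all $X_i$ have the law of $X$, and the pairs $(X_i,Y_i)$ in arm $w$ have the law of $(X,Y(w))$.

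We always work on the event, which holds whp, that the share of arm $w$ in each fold is within $n^{-1/4}$ of $\pi$. Put $m_\ell=|T_\ell|$ and
$$a_i=\frac1{\sqrt n}\Big(1-\frac{1\{W_i=w\}}{\hat\pi}\Big),\qquad \Lambda_n=\sum_\ell\Big|\sum_{i\in I_\ell}a_i\Big|,\qquad v=\frac{1-\pi}{\pi}.$$
Then $\max_i|a_i|\le C/\sqrt n$, $\sum_ia_i^2\to v$ and $\Lambda_n=O_P(1)$.

For a tuple $g=(g^1,\dots,g^L)$ of functions, write
$$\mathbb A_ng=\sum_ia_i\,g^{\ell(i)}(X_i),\qquad \mathbb A_n^*g=\sum_i\xi_ia_i\,g^{\ell(i)}(X_i).$$
With $e_y^\ell=\hat\gamma_y^\ell-\gamma_y$, we have $R_n(y)=\mathbb A_ne_y$.

Let $I_0=\{i\in I_1:W_i\ne w\}$. These units belong to no $T_\ell$, they have $a_i=n^{-1/2}$, and $|I_0|\ge cn$. Let $\mathcal H$ be generated by $\mathcal D$ and the data of all units outside $I_0$.

We use the classical concentration inequalities (see Boucheron, Lugosi and Massart, 2013), the Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, and the next two published results.

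**Lemma A.1** (Chernozhukov, Chetverikov and Kato, 2014a, Corollary 5.1). *Let a pointwise measurable class $\mathcal F$ have an envelope $G$ with $EG^2=1$ and uniform covering numbers $\sup_QN(\epsilon\|G\|_{Q,2},\mathcal F,L^2(Q))\le(C/\epsilon)^C$. If $Ef^2\le\delta^2\le1$ for all $f\in\mathcal F$, then*
$$E\sup_{\mathcal F}|\mathbb G_mf|\le C'\Big(\delta\sqrt{\log(e/\delta)}+m^{-1/2}\big\|\max_{i\le m}G(Z_i)\big\|_2\log(e/\delta)\Big).$$

**Lemma A.2** (Chernozhukov, Chetverikov and Kato, 2017, a case of Proposition 2.1). *Consider $m$ i.i.d. centred vectors in $\mathbb R^p$, $p\ge3$, whose coordinates are bounded by $A\ge1$ and have variances at least $c$. The maximum coordinate of their sum divided by $\sqrt m$ is within Kolmogorov distance $C(A^6\log^7(pm)/m)^{1/6}$ of the maximum of a centred Gaussian vector with the same covariance.*

**Lemma A.3.** *For each $\ell$, let $\mathcal G_\ell$ be a set of functions determined by $\mathcal D$ and the data outside $I_\ell$. Let $\Omega$ be the event that each $\mathcal G_\ell$ has at most $D$ members, all with $\|g\|\le\delta$ and $|g|\le A$. Let $x\ge1$. On $\Omega$, outside an event of probability at most $4LDe^{-x}$,*
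$$|\mathbb A_ng|+|\mathbb A_n^*g|\le C\big(\delta\sqrt x+Ax/\sqrt n\big)+\delta\Lambda_n\quad\text{for all }g\in\mathcal G_1\times\dots\times\mathcal G_L .$$

*Proof.* Fix $\ell$ and condition on $\mathcal D$ and the data outside $I_\ell$. For $g\in\mathcal G_\ell$, the sums $\sum_{I_\ell}a_i(g(X_i)-Pg)$ and $\sum_{I_\ell}\xi_ia_ig(X_i)$ have independent centred terms. They satisfy Bernstein's moment condition with variance $C\delta^2$ and scale $CA/\sqrt n$. Each therefore exceeds $C(\delta\sqrt x+Ax/\sqrt n)$ in absolute value with probability at most $2e^{-x}$. Take a union bound over $g$ and $\ell$. The subtracted means contribute at most $\delta\Lambda_n$. ∎

## B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

**Step 0 (One threshold).** Lemma A.3 with $D=1$ gives
$$\sup_{y\in\mathcal Y}P(|R_n(y)|>\epsilon)\to0\quad\text{for every }\epsilon>0.\tag{3}$$

**Step 1 (Counting the fits).** Fix $\epsilon>0$. For a large constant $C_\epsilon$, the following holds with probability at least $1-2\epsilon$ for large $n$. All errors satisfy $\|e_y^\ell\|\le\delta:=C_\epsilon\tau_n$, and, by Markov's inequality, each training set has at most $d_n/\epsilon$ distinct label vectors.

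Choose one threshold in $\mathcal Y$ for each label vector on $T_\ell$. Let $y_\ell$ be the chosen threshold with the same labels as $y$. Then $\hat\gamma_y^\ell=\hat\gamma^\ell_{y_\ell}$, so
$$e_y^\ell=e^\ell_{y_\ell}+(\gamma_{y_\ell}-\gamma_y),\qquad\|\gamma_{y_\ell}-\gamma_y\|\le2\delta .\tag{4}$$
Apply Lemma A.3 to the first terms, with $D=d_n/\epsilon$ and $x=\log(4Ld_n/\epsilon^2)$. Outside a further event of probability $\epsilon$, they contribute at most $C(\delta\sqrt x+x/\sqrt n)+\delta\Lambda_n$ to $\mathbb A_ne_y$ and to $\mathbb A_n^*e_y$, uniformly in $y$.

**Step 2 (The second terms).** The subgraphs of the $\gamma_y$ are nested, so these functions form a VC class. Hence the class $\{\gamma_{y'}-\gamma_y:\|\gamma_{y'}-\gamma_y\|\le2\delta\}$ and its product with $\xi$ satisfy Lemma A.1 with universal constants.

Split each fold into the units inside and outside arm $w$. On each of these $2L$ cells, $a_i$ is constant and the covariates are i.i.d. given $\mathcal D$. By Lemma A.1, the second terms in (4) contribute
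$$O_P\big(\delta\sqrt{\log(1/\delta)}+n^{-1/2}\log^2n\big)+2\delta\Lambda_n .$$
Since $\tau_n\ge n^{-1/4}$ and $d_n\le n+1$, Steps 1 and 2 give
$$\sup_y\big(|\mathbb A_ne_y|+|\mathbb A_n^*e_y|\big)=O_P\big(\tau_n\sqrt{\log(d_n/\tau_n)}\big).\tag{5}$$
This proves (b).

**Step 3 (Limit theory).** The classes $\{\gamma_y\}$, $\{1\{W=w\}(1\{Y\le y\}-\gamma_y)\}$ and $\{\psi_y\}$ are Donsker, as are their products with $\xi$. Since $\hat\pi\to\pi$, we have $\sqrt n(\tilde F-F)(y)=\mathbb G_n\psi_y+o_P(1)$ uniformly. With (5), this gives $\sup_y|\hat F-F|=o_P(1)$. Also,
$$\hat\psi_{y,i}-\psi_y(Z_i)=\sqrt n\,a_ie_y^{\ell(i)}(X_i)+\Big(\frac1{\hat\pi}-\frac1\pi\Big)1\{W_i=w\}\big(1\{Y_i\le y\}-\gamma_y(X_i)\big)-(\hat F-F)(y).\tag{6}$$
Therefore, uniformly in $y$,
$$\begin{aligned}\sqrt n(\hat F-F)(y)&=\mathbb G_n\psi_y+\mathbb A_ne_y+o_P(1),\\ n^{-1/2}\textstyle\sum_i\xi_i\hat\psi_{y,i}&=\mathbb G_n(\xi\psi_y)+\mathbb A_n^*e_y+o_P(1).\end{aligned}\tag{7}$$
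For adequate learners, (5) is $o_P(1)$. The two convergence claims in (c) then follow from the Donsker property and the conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6).

**Step 4 (Standard errors).** This step does not use adequacy. In (4), apply Hoeffding's inequality to the squares of the at most $n+1$ first terms in each fold. Apply the Glivenko–Cantelli theorem to the squares of the second terms. This gives
$$\sup_yn^{-1}\sum_ie_y^{\ell(i)}(X_i)^2=o_P(1).$$
By (6), the conditional variance of $\hat Z_n^*(y)$ then converges to $\sigma^2(y)$ uniformly in probability. The $\hat\psi_{y,i}$ are uniformly bounded, so the conditional Berry–Esseen inequality yields
$$\sup_y|\hat\sigma(y)-\sigma(y)|=o_P(1).\tag{8}$$
Together with (3), this proves (a).

Finally, the supremum of the absolute value of a bounded separable Gaussian process with unit variances has a continuous law (Chernozhukov, Chetverikov and Kato, 2014b, Corollary 2.1). Step 3 and (8) therefore give the coverage claim in (c). ∎

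### B.2 Perturbing a learner

**Lemma B.1.** *At every data generating process, some learner has accuracy $n^{-1/4}$.*

*Proof.* Given $m$ labels of which $N$ are positive, output $\gamma_{y^*}$, where $y^*$ minimizes $|F(y^*)-N/m|$ to within $1/n$. If the labels came from threshold $y$, monotonicity gives
$$\|\gamma_{y^*}-\gamma_y\|^2\le|F(y^*)-F(y)|\le2|N/m-F(y)|+1/n.$$
By DKW, this is $O_P(n^{-1/2})$ uniformly in $y$. ∎

If $X$ is atomless, some measurable function of $X$ is uniform on $[0,1]$. Its binary digits give functions $r_0,r_1,\dots$ such that the $r_j(X)$ are independent uniform signs.

Let $g$ be a rule that turns a training set into a $[-1,1]$-valued function, and let $g_y^\ell$ be its output on $T_\ell$ at threshold $y$. Then
$$\mathcal S=(1-\tau_n)\mathcal S^0+\tau_n(1+g)/2\tag{9}$$
is a $\tau_n$-perturbation of $\mathcal S^0$. If $e^0_y$ is the error of $\mathcal S^0$, the error of $\mathcal S$ is
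$$e_y=(1-\tau_n)e_y^0+\tau_n(\tfrac12-\gamma_y)+\tfrac12\tau_ng_y.$$
Under $\mathbb A_n$ and $\mathbb A_n^*$, the first term is uniformly $o_P(1)$ by (5). The second is uniformly $O_P(\tau_n)$ by Lemma A.1 on the cells of Step 2. Hence, uniformly in $y$,
$$\mathbb A_ne_y=\tfrac12\tau_n\mathbb A_ng_y+o_P(1),\qquad\mathbb A^*_ne_y=\tfrac12\tau_n\mathbb A^*_ng_y+o_P(1).\tag{10}$$

### B.3 Proofs of Theorem 5.2 and Corollary 5.3

Use (9) with $g=r_N$, where $N$ is the number of positive labels.

**Step 1 (There are many label vectors).** For $m$ draws of $Y(w)$, let $D_m$ count the distinct sets $\{y\in\mathcal Y:y\ge Y_i\}$ other than $\emptyset$ and $\mathcal Y$. These sets are nested, so the number of label vectors is $D_m+1$.

A set that appears among $n$ draws appears in a random subsample of size $m$ with probability at least $m/n$. Thus $ED_m\ge(m/n)(d_n-1)$. Deleting a draw lowers $D_m$ by at most one, and at most $D_m$ draws have this effect. The Efron–Stein inequality gives $\operatorname{Var}D_m\le ED_m$.

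Since $d_n\to\infty$, whp there are at least $cd_n$ label vectors on $T_1$. They are nested, so their counts $N$ are distinct.

**Step 2 (One of them gives a large error).** Condition on $\mathcal H$ and pick one threshold $y_j$ for each of these counts $N_j$. Then
$$\mathbb A_ng_{y_j}=s_j+V_j,\qquad V_j=n^{-1/2}\sum_{i\in I_0}r_{N_j}(X_i).$$
The $s_j$ are $\mathcal H$-measurable, and the $V_j$ are conditionally i.i.d. and symmetric. By symmetry, $P(|s_j+V_j|>t\mid\mathcal H)\ge P(V_j>t\mid\mathcal H)$.

Take $t=c'\sqrt{\log d_n}$ with $c'$ small. For large $n$, Berry–Esseen and $d_n\le n+1$ give
$$P(V_j>t\mid\mathcal H)\ge d_n^{-1/4}-Cn^{-1/2}\ge d_n^{-1/2}.$$
The conditional probability that all $|s_j+V_j|\le t$ is therefore at most $(1-d_n^{-1/2})^{cd_n}$, which tends to zero. With (10), this proves Theorem 5.2. ∎

In Corollary 5.3, statement 1 implies statement 2 by Theorem 5.1(b), and statement 2 implies statement 3 by (7). Under statement 3, $R_n$ is asymptotically tight, and its marginals tend to zero by (3). Statement 2 follows (van der Vaart and Wellner, 1996, Theorem 1.5.4). Finally, if statement 1 fails, the nondecreasing sequence $d_n$ tends to infinity. Lemma B.1 and Theorem 5.2 then show that statement 2 fails. ∎

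### B.4 Proof of Theorem 5.4

**Step 0 (The learner).** Let $M=\lfloor n^{1/5}\rfloor$ and $J=\lfloor n^{1/2}\rfloor$. Relabel distinct sign functions as $r_{t,j}$, for $0\le t\le M$ and $1\le j\le J$. For training covariates $x_1,\dots,x_m$, put
$$h_t=\sum_{j=1}^Jc_{t,j}\,r_{t,j},\qquad c_{t,j}=\frac1{\sqrt{Jm}}\sum_{i=1}^mr_{t,j}(x_i).$$
Let $\bar h_t$ be $h_t$ clipped to $[-\lambda,\lambda]$, for a constant $\lambda$ chosen in Step 2. Use (9) with $g=\bar h_t/\lambda$ and $t=\lfloor MN/m\rfloor$.

Write $h_t^\ell$ and $t_\ell(y)$ for the function and index computed on $T_\ell$. Define
$$H_n(y)=\lambda\mathbb A_ng_y,\qquad H_n^*(y)=\lambda\mathbb A_n^*g_y,\qquad\mu_n=\sqrt{2v\log M},$$
and fix constants $1<\rho_0<\rho_1<\rho_2<\sqrt{2-\pi}$.

Given $\mathcal D$, $\|h_t^\ell\|^2=\sum_jc_{t,j}^2$ has mean one and variance at most $2/J$. Since $M/J\to0$,
$$\max_{\ell,t}\big|\|h_t^\ell\|^2-1\big|=o_P(1).\tag{11}$$
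So whp every $h=h_t^\ell$ satisfies $|h|\le\sqrt{2J}$ and $Ph^4\le3\|h\|^4\le12$. It follows that $\|h-\bar h\|^2\le12/\lambda^2$.

**Step 1 (The variance is inflated).** Let $U_t=\mathbb A_n(h_t^1,\dots,h_t^L)$, which does not involve the outcomes. Then $U_t=J^{-1/2}\sum_j\chi_{t,j}$, where
$$\chi_{t,j}=\sum_{i=1}^n\sum_{i'\in T_{\ell(i)}}\frac{a_i}{\sqrt{m_{\ell(i)}}}\,r_{t,j}(X_i)\,r_{t,j}(X_{i'}).$$
Given $\mathcal D$, the $\chi_{t,j}$ are i.i.d. quadratic forms in independent signs, with no diagonal terms. A pair of arm-$w$ units in different folds appears twice, once in each order. Their common variance is therefore
$$s_n^2=\sum_ia_i^2+\sum_{i:W_i=w}\ \sum_{i'\in T_{\ell(i)}}\frac{a_ia_{i'}}{\sqrt{m_{\ell(i)}m_{\ell(i')}}}\ \longrightarrow\ v+\frac{(1-\pi)^2}{\pi}=(2-\pi)v .$$

Bonami's inequality for degree two gives $E[\chi_{t,j}^4\mid\mathcal D]\le81s_n^4$. By Berry–Esseen, for either sign,
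$$M\,P(\pm U_t>\rho_2\mu_n\mid\mathcal D)\ \ge\ M^{1-\rho_2^2/(2-\pi)+o(1)}-CMJ^{-1/2}\ \longrightarrow\ \infty .$$
The $U_t$ are conditionally independent. Hence any deterministic set of at least $cM$ indices contains, whp, one index with $U_t>\rho_2\mu_n$ and one with $U_t<-\rho_2\mu_n$.

**Step 2 (The actual process).** Apply Lemma A.3 to the functions $h_t^\ell-\bar h_t^\ell$, with $D=M+1$ and $x=2\log M$. Whp,
$$\max_t|\mathbb A_n(h_t-\bar h_t)|\le C\mu_n/\lambda,$$
where $C$ does not depend on $\lambda$. Choose $\lambda$ with $C/\lambda<\rho_2-\rho_1$.

For those $t$ for which it exists, let $y_t\in\mathcal Y$ solve $F(y_t)=(t+\frac12)/M$. By DKW, whp $t_\ell(y_t)=t$ for all such $t$ and all $\ell$. Each fixed nondegenerate subinterval $\mathcal I$ of $\mathcal Y$ contains at least $cM$ of the $y_t$. Thus, whp,
$$\sup_{\mathcal I}H_n\ge\rho_1\mu_n,\qquad\inf_{\mathcal I}H_n\le-\rho_1\mu_n.\tag{12}$$

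**Step 3 (The bootstrap process).** Given the data, $H_n^*(y)$ is a linear combination of the $\xi_i$ with coefficients bounded by $C\lambda/\sqrt n$. The squared coefficients sum to at most $v+o_P(1)$, uniformly in $y$. This follows from (11) and Hoeffding's inequality, applied in each fold to the $M+1$ functions $(\bar h_t^\ell)^2$.

Bernstein's inequality bounds the conditional probability of $|H_n^*(y)|>\rho_0\mu_n$ by $2M^{-\rho_0^2+o_P(1)}$, uniformly in $y$. The vector $(t_1(y),\dots,t_L(y))$ is nondecreasing in $y$, so it takes at most $LM+1$ values. Since $\rho_0>1$, whp
$$\sup_y|H_n^*(y)|\le\rho_0\mu_n.\tag{13}$$

**Step 4 (Coverage).** Put $\beta_n=\tau_n\mu_n/(2\lambda)$, which has a limit $\beta\in(0,\infty]$. Let $\mathbb Z_n$ and $\mathbb Z_n^*$ be the empirical and multiplier processes of the efficient influence function of $\theta$. Their common limit $\mathbb Z$ is a centred Gaussian element of $C(\mathcal Y)$, and $\sigma$ is continuous.

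The band covers $\theta$ exactly when $\hat T:=\sup_y\sqrt n|\hat\theta-\theta|/\hat\sigma\le\hat t$. Cut $\mathcal Y$ into finitely many short intervals, on which $\mathbb Z_n$ and $\sigma$ are nearly constant. On each, use the inequality in (12) that matches the sign of $\mathbb Z_n$. With (7), (8) and (10), letting the mesh tend to zero gives
$$\hat T\ \ge\ \sup_y\frac{|\mathbb Z_n(y)|+\rho_1\beta_n}{\sigma(y)}-o_P(\beta_n).$$
Likewise, (13) gives
$$\sup_y\frac{|\hat Z_n^*(y)|}{\hat\sigma(y)}\ \le\ \sup_y\frac{|\mathbb Z^*_n(y)|+\rho_0\beta_n}{\sigma(y)}+o_P(\beta_n).$$

If $\beta=\infty$, then $\hat T/\beta_n\ge\rho_1/\inf\sigma-o_P(1)$ and $\hat t/\beta_n\le\rho_0/\inf\sigma+o_P(1)$. The coverage tends to zero.

If $\beta<\infty$, define
$$G=\sup_y\frac{|\mathbb Z(y)|+\rho_0\beta}{\sigma(y)},\qquad t_0=\inf\{t:P(G\le t)>1-\alpha\},\qquad\eta=\frac{(\rho_1-\rho_0)\beta}{2\sup\sigma}.$$
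The second inequality gives $\hat t\le t_0+o_P(1)$. The first then bounds the upper limit of the coverage by $P(G\le t_0-\eta)$, which is at most $1-\alpha$.

If equality held, $G$ would have no mass in $(t_0-\eta,t_0)$ and positive mass on both sides of it. But the support of $\mathbb Z$ is a linear subspace and $G$ is a continuous function of $\mathbb Z$, so the support of $G$ is an interval. The inequality is therefore strict. ∎

## C. Proofs for Section 6

### C.1 Proof of Theorem 6.2

Fix a training set, of size $m\asymp n$. For deterministic $y$ and $k$, let $g_{y,k}$ be the histogram with $k$ bins fitted at threshold $y$. Let $\bar\gamma_{y,k}$ be the binwise average of $\gamma_y$. Write $n_B$ for the number of training covariates in a set $B$.

**Step 1 (Accuracy).** For a bin $B$, let $\Delta_B\le1$ be the value of $\sup_y|g_{y,k}-\bar\gamma_{y,k}|$ on $B$. Conditioning on $n_B$ and applying DKW gives
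$$P(\Delta_B^2>s)\le2Ee^{-2sn_B}\le2e^{-ms/(2k)},\qquad0\le s\le1 .$$
So $Q_k=k^{-1}\sum_B\Delta_B^2$ has mean at most $4k/m$.

For $k\le n^{2/3}$, a union bound over all bins shows that whp every $Q_k$ is at most $n^{-1/8}$. For $k>n^{2/3}$, replacing one observation changes $Q_k$ by at most $2/k$. McDiarmid's inequality then gives $P(Q_k>4k/m+n^{-1/8})\le\exp(-n^{1/12}/2)$. Hence, whp,
$$\sup_y\|g_{y,k}-\bar\gamma_{y,k}\|^2\le4k/m+n^{-1/8}\quad\text{for all }k\le n .$$
The selected $k$ satisfies $k/m\le1/\kappa_n+1/m$.

For the bias, $\|\bar\gamma_{y,k}-\gamma_y\|^2\le\min\{C/k^2,F(y)\}$. By DKW and $\kappa_n\le\sqrt n$, whp the selected $k$ is at least $cn^{3/8}$ at all $y$ with $F(y)>n^{-1/8}$. Therefore, whp,
$$\max_\ell\sup_y\|e_y^\ell\|^2\le C(\kappa_n^{-1}+n^{-1/8}).\tag{14}$$
With Theorem 5.1, this proves (a) and the first claim in (b).

Since $E(\psi_y-\psi_q)^2\le C|F(y)-F(q)|$, asymptotic equicontinuity gives
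$$\sqrt n(\hat F(y)-u)=\zeta_n+\sqrt n(F(y)-u)+R_n(y)+o_P(1),\tag{15}$$
uniformly over any shrinking neighbourhood of $q$. In case (b), $\sup_y|\hat F-F|=O_P(n^{-1/2})$, so $\hat q-q=O_P(n^{-1/2})$. Inverting (15) gives the expansion of $\hat q$.

For the rest of the proof, $\kappa:=\kappa_n=O(\log n)$. Then $c\le b_n\le\sqrt{\log n}$ for large $n$.

**Step 2 (Different partitions cut each other).** Let $k<k'<2k$, and let $B(x)$ and $B'(x)$ be the bins containing $x$ in the two partitions. We claim that
$$\int_0^1k\,|B(x)\setminus B'(x)|\,dx\ \ge\ \tfrac18 .\tag{16}$$
The integral is the probability that two independent uniform points in a random $k$-bin lie in different $k'$-bins.

The boundary $j/k'$ has relative position $jk/k'\bmod1$ within its $k$-bin. As $j$ runs over $0,\dots,k'-1$, these positions are equidistributed on the multiples of $1/r$, where $r=k'/\gcd(k,k')\ge2$. The fraction lying in $[\frac14,\frac34]$ is at least $\lfloor r/2\rfloor/r\ge\frac13$.

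No two such boundaries share a $k$-bin, because $1/k'>1/(2k)$. So at least a third of the $k$-bins are cut in their middle half. Such a cut separates two uniform points with probability at least $\frac38$. This proves (16).

**Step 3 (Different partitions give separated errors).** Fix $y,y'$ near $q$ and integers $k<k'$ in $\big[\frac34um/\kappa,\frac54um/\kappa\big]$. Put
$$h=(g_{y,k}-\gamma_y)-(g_{y',k'}-\gamma_{y'}),\qquad Q=\|h-Ph\|^2 .$$
Given the training covariates, $h(x)$ is a constant plus a sum of independent terms, one for each unit. Write $B=B(x)$ and $B'=B'(x)$. By Assumption 6.1, each unit in $B\setminus B'$ contributes a variance of at least $c/n_B^2$. Thus
$$\operatorname{Var}h(x)\ge c\,E\Big[\frac{n_{B\setminus B'}}{n_B^2};\,n_B>0\Big]=c\,k|B\setminus B'|\;E\Big[\frac1{n_B};\,n_B>0\Big].$$
By Cauchy–Schwarz, the last expectation is at least $P(n_B>0)^2/En_B\ge c/\kappa$. By (16), $\int\operatorname{Var}h(x)\,dx\ge c/\kappa$.

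Replacing one observation changes $h$ only on a set of length at most $4/k$, and $|h|\le2$. So it changes $Ph$ and $Q$ by at most $C/k$. The Efron–Stein inequality gives $\operatorname{Var}(Ph)\le C\kappa^2/n$. By Jensen's inequality,
$$EQ\ \ge\ \int\operatorname{Var}h(x)\,dx-\operatorname{Var}(Ph)\ \ge\ 2c_0/\kappa$$
for some $c_0>0$ and large $n$. McDiarmid's inequality now yields
$$P(Q<c_0/\kappa)\le\exp(-cn/\kappa^4).\tag{17}$$

**Step 4 (Every short window contains a large error).** Fix $t\in\mathbb R$, let $p=\lfloor n^{1/8}\rfloor$, and put
$$y_j=q+tb_nn^{-1/2}+jn^{-3/4},\qquad j=1,\dots,p .$$
We show that, for a constant $c_1>0$ that does not depend on $t$,
$$\max_jR_n(y_j)\ge c_1b_n\quad\text{whp}.\tag{18}$$

The number of outcomes in $T_1$ between consecutive $y_j$ is binomial with mean of order $n^{1/4}$. Whp all these numbers exceed $\kappa$. The selected numbers of bins are then strictly increasing in $j$, and by DKW they lie in the range of Step 3.

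Let $f_j=e_{y_j}^1-Pe^1_{y_j}$. Take a union bound in (17) over all pairs of thresholds and all pairs of bin numbers, and use (14). Whp,
$$\|f_j-f_{j'}\|^2\ge c_0/\kappa\quad(j\ne j'),\qquad\|f_j\|^2\le C/\kappa .\tag{19}$$

Write $R_n(y_j)=s_j+V_j$, where $V_j=n^{-1/2}\sum_{i\in I_0}f_j(X_i)$ and $s_j$ is $\mathcal H$-measurable. By (3), (19) and Chebyshev's inequality, $\max_jP(|s_j|>\epsilon b_n)\to0$ for each $\epsilon>0$. By Markov's inequality, whp at least $p/2$ indices have $|s_j|\le\epsilon b_n$. By (19), at most one of them has $\|f_j\|^2<c_0/(4\kappa)$. Discard it, and call the remaining $\mathcal H$-measurable set $\mathcal J$.

Condition on $\mathcal H$ and apply Lemma A.2 to the vectors $(\sqrt\kappa f_j(X_i))_{j\in\mathcal J}$, $i\in I_0$. Their coordinates are bounded by $2\sqrt\kappa$. So $\max_{\mathcal J}V_j$ is within Kolmogorov distance $o(1)$ of its Gaussian counterpart.

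By (19) and Sudakov's inequality, the Gaussian maximum has mean at least $c\sqrt{(\log p)/\kappa}$, which is at least $3c_1b_n$ for some $c_1>0$. Its variance is at most the largest coordinate variance, which is $O(1/\kappa)=o(b_n^2)$. Hence $\max_{\mathcal J}V_j\ge2c_1b_n$ whp. Taking $\epsilon=c_1$ proves (18), and with it the first claim in (c).

**Step 5 (The early crossing).** Fix $\epsilon>0$. Since $\zeta_n/b_n=O_P(1)$, there is a finite grid of values $t$, with spacing $c_1/(4f(q))$, such that with probability at least $1-\epsilon$ some grid point satisfies
$$-\tfrac34c_1b_n\le\zeta_n+f(q)\,t\,b_n\le-\tfrac12c_1b_n .$$
Whp, (18) holds at all grid points. Take the grid point above and the $y_j$ attaining the maximum in (18). By (15),
$$\sqrt n(\hat F(y_j)-u)\ge\tfrac14c_1b_n-o_P(b_n).$$
Outside an event of probability $\epsilon+o(1)$, it follows that $\hat q\le y_j$, and so
$$\sqrt n(\hat q-q)\le tb_n+n^{-1/8}\le-\frac{\zeta_n}{f(q)}-\frac{c_1b_n}{2f(q)}+n^{-1/8}.$$
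Since $\epsilon$ is arbitrary, (c) follows. ∎

### C.2 Proof of Corollary 6.3

Let $A_n$ and $A_n'$ be the values of $\sqrt n(\hat q-q)/b_n$ in arms $w$ and $w'$. Here $b_n\to\infty$.

Theorems 5.1(b) and 6.2(a) give $\sup_y|\hat F-F|=O_P(b_n/\sqrt n)$, so $A_n=O_P(1)$. Theorem 6.2(c) gives $A_n\le-c$ whp. The two arms have equal assignment probabilities, and the procedure is equivariant under rescaling of the outcome. Hence $A_n'$ has the law of $sA_n$.

Suppose the estimated QTE were $\sqrt n$-consistent. Then $A_n-A_n'=o_P(1)$. Any subsequential weak limit $A$ of $A_n$ would be finite, satisfy $A\le-c$, and have the same law as $sA$. The law of $\log|A|$ would then be invariant under a nonzero translation, which is impossible. ∎
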